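# Shortest Modal Separators of Fixpoint Formulae

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study *shortest* modal separators of fixpoint formulae over arbitrary models, with size measured by the syntax tree. Jung and Kołodziejski showed that the existence of a separator is ExpTime-complete, and constructed separators of worst-case optimal size in doubly exponential time. We ask how close one can get to the optimum of the given input. Deciding whether there is a separator of size at most $s$, for $s$ in binary, is ExpSpace-complete. Approximation has a sharp threshold: for every $\varepsilon>0$, distinguishing optimal size at most $s$ from size above $2^{s^{1-\varepsilon}}$ is ExpSpace-hard, while distinguishing it from size above $2^{s^{1+\varepsilon}}$ is in ExpTime. We also give formulae whose shortest separators all have doubly exponential modal depth, although exponential depth always suffices for separation. These lower bounds need a single action. With two actions, no doubly exponential time algorithm constructs separators of size quasi-polynomial in the optimum, unless 2ExpTime = N2ExpTime.

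## 1 Introduction

A *modal separator* of formulae $\varphi,\varphi'$ of the modal $\mu$-calculus $\mu\mathsf{ML}$ is a formula $\psi$ of basic modal logic $\mathsf{ML}$ with $\varphi\models\psi$ and $\psi\models\neg\varphi'$. Jung and Kołodziejski [11] proposed separators as simple explanations of inconsistency. They proved that separability is ExpTime-complete and that separable formulae have a separator of exponential modal depth. They also construct a separator in doubly exponential time, and show that some inputs require doubly exponential size.

An explanation is only useful if it is short, and a worst-case bound does not say whether a short one will be found when it exists. We therefore consider the least size $\operatorname{opt}(\varphi,\varphi')$ of a modal separator, which is $\infty$ if there is none.

**Example 1.** Let $\zeta$ be a complicated formula of modal depth $d$ that uses only the action $\mathsf a$. Consider the properties:

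- $P$: "$\zeta$ holds, and an infinite $\mathsf b$-path starts in the root."
- $P'$: "$\zeta$ fails, and no $\mathsf b$-path of length $d+1$ starts in the root."

Both $\zeta$ and $\langle\mathsf b\rangle^{d+1}\top$ separate $P$ from $P'$. A separator of modal depth $d$ cannot tell an infinite path from a path of length $d$, so it has to evaluate $\zeta$. Thus the shallowest explanation may be much longer than the shortest one.

We prove three results on the difference between finding a separator and finding a short one.

1. Deciding $\operatorname{opt}\le s$, for $s$ in binary, is ExpSpace-complete. It stays ExpSpace-hard under the promise that $\operatorname{opt}\le s$ or $\operatorname{opt}>2^{s^{1-\varepsilon}}$. With exponent $1+\varepsilon$ it drops to ExpTime (Theorem 1). Consequently, unless ExpTime = ExpSpace, no algorithm finds a separator in time exponential in the input and polynomial in $\operatorname{opt}$.
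2. The exponential bound on modal depth from [11] fails for shortest separators. They may need doubly exponential modal depth, and shallower separators may be more than quasi-polynomially larger (Theorem 2).
3. With two actions, and unless 2ExpTime = N2ExpTime, the doubly exponential running time of [11] cannot be combined with an output of size quasi-polynomial in $\operatorname{opt}$ (Theorem 3).

All lower bounds use four propositions and no fixpoints other than reachability, so they hold for PDL and CTL. They also transfer to $\mathcal{ALC}$-interpolants under ontologies.

The three results come from one construction, Lemma 2, which turns exponentially many classes of trees into two separable classes. If short formulae show that the given classes have no common member, then the two classes have a short separator. On the other hand, a separator must be very large if its subformulae fail to show this.

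**Related Work.** Modal definability of $\mu\mathsf{ML}$-formulae was decided by Otto [17]. The extended version [12] of [11] treats bounded outdegree and graded modalities. Worst-case bounds on the size of interpolants are known for description, modal and hybrid logics [15, 4, 13]. We are not aware of earlier results on the complexity of $\operatorname{opt}$.

The closest work is by Martens and Groote [16]. For two states of a finite transition system, they show that finding a smallest distinguishing formula is NP-hard, whereas one of least modal depth can be found in polynomial time. With explicit models, a guessed formula is verified by model checking. Making the models and the size bound exponential therefore leads no further than NExpTime. In Theorem 1 the hardness comes instead from verifying that a short candidate is correct.

Lower bounds on formula size are often proved by games [1, 8, 10]. We count subformula occurrences directly. The idea of forcing a subformula to be duplicated at every level of a recursion appears in work on bi-implication [2, 19]. What we add is a way to make this duplication depend on a hard problem. Separating many classes at once is in the spirit of the covering problem of Place and Zeitoun [20]. Theorem 2 is a modal analogue of the supercritical size–depth trade-offs for monotone circuits [9, 21].

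The proofs of Lemma 1 and of the upper bounds are in the appendix.

## 2 Preliminaries

**Syntax.** We fix finite sets of actions and propositions. Formulae of $\mathsf{ML}$ are built from $\top$, $\bot$ and literals using $\vee,\wedge,\langle a\rangle,[a]$. The logic $\mu\mathsf{ML}$ adds variables and least and greatest fixpoints. By $\neg\psi$ we mean the dual of $\psi$. We write $\Diamond,\Box$ for the modalities of a distinguished action $\mathsf a$. For a word $w$ of actions, $\langle w\rangle$ and $[w]$ are the corresponding sequences of modalities. Finally, $\mathsf{EF}\chi=\mu x.\,\chi\vee\bigvee_a\langle a\rangle x$ and $\mathsf{AG}\chi=\neg\mathsf{EF}\neg\chi$.

**Semantics.** Models are pointed Kripke structures. The *color* of a point is the set of propositions true in it. By bisimulation invariance it suffices to consider trees in which every edge carries one action. A formula *separates* a class of trees from another if it is true throughout the first and false throughout the second. It *distinguishes* two trees if it holds in exactly one of them.

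**Size of formulae.** The size $|\psi|$ counts the nodes of the syntax tree, where $\vee,\wedge$ are binary and a literal is one node. The modal depth of $\psi$ is smaller than $|\psi|$. We put $k=|\varphi|+|\varphi'|$ and abbreviate $\operatorname{opt}(\varphi,\varphi')$ to $\operatorname{opt}$. Symbols occurring in neither $\varphi$ nor $\varphi'$ can be removed from a separator at no cost, by interpreting them as empty. Hence our lower bounds persist in larger signatures.

**Gap problems.** *Distinguishing $A$ from $B$* means accepting all inputs with property $A$ and rejecting all other inputs with property $B$. Hardness refers to polynomial time reductions.

## 3 Foundations: From Many Classes to Two

### 3.1 Hidden propositions

We use three *visible* propositions $\mathsf p,\mathsf q,\mathsf r$.

**Definition 1.** A *specification* is a pair $S=(\iota,\eta)$ of modal formulae over the visible propositions and any number of further, *hidden* ones. Its class $L(S)$ consists of the trees over the visible propositions that can be expanded by hidden propositions so that $\iota$ holds in the root and $\eta$ holds everywhere.

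We view groups of hidden propositions as binary registers. A specification of polynomial size can impose any polynomial time condition on the registers and colors of a point and its parent, and on the action between them. Indeed, each point can hold a copy of its parent's registers and color, together with the gate values of a circuit for the condition. In the same way it can require a child satisfying such a condition. In particular, a specification can run a deterministic automaton with polynomially many bits of memory, and polynomial time transitions, along all paths.

A separator may use every proposition of $\varphi$ and $\varphi'$. Nevertheless, information can be hidden from it by storing it at unbounded depth.

**Lemma 1.** *From specifications $S,S'$ one can compute in polynomial time $\varphi,\varphi'\in\mu\mathsf{ML}$ that use the same actions, four propositions, and no fixpoints except $\mathsf{EF}$ and $\mathsf{AG}$, such that:*

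1. *a modal separator of $L(S),L(S')$ of size $s$ yields one of $\varphi,\varphi'$ of size at most $3s$;*
2. *a modal separator of $\varphi,\varphi'$ yields one of $L(S),L(S')$ of no greater size and no greater modal depth.*

The proof is in Appendix A.

Specifications also give the announced connection to ontologies. Assume that $S,S'$ have disjoint hidden propositions, and take fresh propositions $o,o'$. Consider the models in which $o\to\eta\wedge\bigwedge_a[a]o$ and $o'\to\eta'\wedge\bigwedge_a[a]o'$ hold everywhere. A formula $\psi$ over the visible symbols separates $L(S)$ from $L(S')$ iff $o\wedge\iota\models\psi\models\neg(o'\wedge\iota')$ over these models. So the lower bounds below apply to shortest $\mathcal{ALC}$-interpolants under ontologies as well.

### 3.2 Amplification

A *family* $L_1,\dots,L_m$ is given by a number $m$ in binary and a single specification $(\iota,\eta)$ with a register $J$. Its $j$-th class is $L_j=L(\iota\wedge (J=j),\eta)$.

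**Definition 2.** A *refutation* of the family is a tuple of modal formulae $\theta_1,\dots,\theta_m$ over the visible propositions such that $\theta_j$ holds throughout $L_j$ and $\bigwedge_j\theta_j$ is unsatisfiable. Its size is $\sum_j|\theta_j|$.

The family *fools* a modal formula $\psi$ if there are trees $T_1\in L_1,\dots,T_m\in L_m$ that all satisfy the same subformulae of $\psi$.

**Lemma 2.** *Given a family $L_1,\dots,L_m$ and a number $R\ge1$ in binary, one can compute in polynomial time specifications, over the same actions, of classes $V^1,V^0$ such that:*

1. *$V^1$ and $V^0$ are modally separable;*
2. *if the family has a refutation of size $z$, then they have a separator of size $O(Rm(m^2+z))$;*
3. *every separator fooled by the family has size greater than $2^R$.*

We first explain the idea. A tree in $V^x$ encodes the bit $x$. It is a comb whose teeth end in smaller trees of the same kind, and $x$ is the bit of the top tooth. The other teeth carry $0$, except that the bottom tooth of a longest comb may carry a misleading $1$.

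A formula that inspects the smaller trees only once is forced to take the disjunction of all teeth, and is then misled. It could avoid this by ignoring everything below the $j$-th point of the spine, but only if it knew that this point is not the top of the comb. We attach a tree from $L_j$ to the foot of every comb of length $j$. A refutation then always provides a safe place to cut.

**Construction.** For a color $c$ and classes $K,K'$, let $c\langle K,K'\rangle$ be the class of trees such that:

- the root has color $c$ and only $\mathsf a$-children;
- every immediate subtree is in $K\cup K'$;
- both $K$ and $K'$ contain an immediate subtree.

Put $c\langle K\rangle=c\langle K,K\rangle$ and $PK=\emptyset\langle K\rangle$. Let $W_j=\{\mathsf r\}\langle L_j\rangle$ for $j\le m$, and $W_{m+1}=W_1$. Put
$$D=m+2,\qquad N=DR,\qquad B=\{0^i\mid 0\le i\le m\}\cup\{10^{m-1}\}.$$
Thus $B$ is a set of $D$ bit strings.

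We define classes $V^x_\ell$ for $x\in\{0,1\}$ and $\ell\le N$. The classes $V^1_0$ and $V^0_0$ contain the one-point tree of color $\{\mathsf p\}$ and $\emptyset$, respectively. Given $V^0_\ell$ and $V^1_\ell$, let
$$\begin{aligned}
\mathrm{Comb}(x_1;W)&=\{\mathsf q\}\langle V_\ell^{x_1},\,W\rangle,\\
\mathrm{Comb}(x_1\dots x_i;W)&=\{\mathsf q\}\langle P^{i-1}V_\ell^{x_i},\ \mathrm{Comb}(x_1\dots x_{i-1};W)\rangle,\\
V^x_{\ell+1}&=\bigcup_{\beta\in B}P^{\,D-|\beta|-1}\,\mathrm{Comb}(\beta x;W_{|\beta|+1}).
\end{aligned}$$
Finally, $V^x=V^x_N$.

In a tree from $V^x_{\ell+1}$, we say that the points at depth $D-i$ have *height* $i$. With $j=|\beta|+1$, the spine consists of $\mathsf q$-points of heights $j,\dots,1$. A point of height $0$ is the root of a tree from $V^0_\ell$, $V^1_\ell$ or $W_j$. Roots of trees from $V^0_\ell\cup V^1_\ell$ satisfy neither $\mathsf q$ nor $\mathsf r$.

To specify $V^x$, every point outside the attached trees from the $L_j$ stores the name of the class it should belong to. A name consists of a level $\ell$, a bit, the index of $\beta$ in $B$, a height, and one of constantly many roles. This takes $O(\log m+\log R)$ bits. The two arguments of each $\{\mathsf q\}\langle\cdot,\cdot\rangle$ have different root colors, so one name per child is enough. The permitted and required names of children are polynomial time conditions. Below the root of a tree from $W_j$ we use the given specification with $J=j$, or with $J=1$ if $j=m+1$.

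*Proof of Lemma 2(1).* The formula $\mathsf p$ separates $V^1_0$ from $V^0_0$. Suppose $\chi$ separates $V^1_\ell$ from $V^0_\ell$. Put $\psi_0=\chi$ and
$$\psi_i=(\neg\mathsf q\wedge\Diamond\psi_{i-1})\vee\big(\mathsf q\wedge\Diamond(\neg\mathsf q\wedge\neg\mathsf r\wedge\Diamond^{i-1}\chi)\big).$$
The formula $\psi_D$ descends to the first $\mathsf q$-point and evaluates $\chi$ at the end of its tooth. So it separates $V^1_{\ell+1}$ from $V^0_{\ell+1}$. ∎

*Proof of Lemma 2(2).* Let $\theta_1,\dots,\theta_m$ be a refutation of size $z$, and let $\chi$ separate $V^1_\ell$ from $V^0_\ell$. Define guards
$$g_i=\neg\mathsf q\vee\Box^i(\neg\mathsf r\vee\Box\theta_i)\quad(1\le i\le m),\qquad g_{m+1}=g_{m+2}=\top.$$
Put $f_0=\neg\mathsf r\wedge\chi$ and $f_i=g_i\wedge\Diamond f_{i-1}$.

Consider a tree from $V^x_{\ell+1}$ built with $\beta\in B$, and let $j=|\beta|+1$. It satisfies $f_D$ iff some path of length $D$ from the root ends in the root of a $V^1_\ell$-tree and satisfies $g_i$ at every height $i\geq 1$.

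If $x=1$, take a path through a top tooth. Its only $\mathsf q$-point has height $j$. If $j\le m$, the guard $g_j$ holds there, because all children of $\mathsf r$-points at distance $j$ are roots of trees from $L_j$. If $j=m+1$, the guard is trivial. So $f_D$ holds.

If $x=0$, a path can end in a $V^1_\ell$-tree only if $\beta=10^{m-1}$, and then it visits $\mathsf q$-points at all heights $m+1,\dots,1$. The last of these has an $\mathsf r$-child, which has an immediate subtree $T$. Some $\theta_i$ fails in $T$. Then $g_i$ fails on the path at height $i$. So $f_D$ is false.

Hence $f_D$ separates $V^1_{\ell+1}$ from $V^0_{\ell+1}$. It contains $\chi$ only once, and $|f_D|=|\chi|+O(m^2+z)$. Repeating this $N=O(Rm)$ times gives the bound. ∎

*Proof of Lemma 2(3).* Let $\psi$ be a separator fooled by $T_1,\dots,T_m$, and put $T_{m+1}=T_1$.

A *node* is either $\psi$ itself or an occurrence in $\psi$ of the argument of a modal operator. Its *layer* is the number of modal operators above it. A node of layer $d$ is a positive Boolean combination of constants, literals, and formulae $O\chi$, where $O$ is a modal operator and $\chi$ is a node of layer $d+1$. These $\chi$ are its children, so the nodes form a tree.

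We choose trees $M^x_\ell\in V^x_\ell$ by induction on $\ell$. Let $n_\ell$ be the number of nodes of layer $(N-\ell)D$ that distinguish $M^0_\ell$ from $M^1_\ell$. We will ensure that
$$n_{\ell+1}\le(1-1/D)\,n_\ell.\tag{1}$$
This suffices. We have $n_0\le|\psi|$, and $n_N=1$ because $\psi$ is a separator. Hence $|\psi|\ge(1-1/D)^{-DR}\ge e^R>2^R$.

Assume $M^0_\ell,M^1_\ell$ are chosen, and call the nodes counted by $n_\ell$ *active*. For $\beta\in B$ and $j=|\beta|+1$, let $G(\beta x)$ be the following tree in $P^{D-j}\mathrm{Comb}(\beta x;W_j)$. It has exactly one child for each class listed in the definition, and it uses $M_\ell^y$ for $V^y_\ell$ and $T_j$ for $L_j$. This gives $D$ candidate pairs $(G(\beta0),G(\beta1))$ for $(M^0_{\ell+1},M^1_{\ell+1})$.

Replacing $T_j$ by $T_1$ changes the value of no subformula of $\psi$ at any point above it. For the purpose of evaluation we may thus assume that all candidates use $T_1$. Write $K(\gamma)$ for the comb built in this way from an arbitrary nonempty bit string $\gamma$. Its shape depends only on $|\gamma|$, and the bits only select $M_\ell^0$ or $M_\ell^1$ at the ends of the teeth.

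An immediate induction on $i$ shows:

> (†) If a node of layer $(N-\ell)D-i$ neither is active nor has an active descendant, then its value at a point of height $i$ does not depend on the bits.

Let $\xi$ be a node of layer $(N-\ell-1)D$. By (†), if $\xi$ has no active descendant, it distinguishes no candidate pair.

*Claim. If $\xi$ has exactly one active descendant, then it distinguishes at most $D-1$ candidate pairs.*

Let $\xi_0$ be that descendant and $\xi_1,\dots,\xi_D=\xi$ its successive ancestors. After dualizing $\xi$ if necessary, $\xi_0$ is true in $M_\ell^1$ and false in $M^0_\ell$.

Regard the value of $\xi_i$ at a point $v$ of height $i\ge1$ as a function of the bits. By (†), $\xi_i$ is a positive combination of one formula $O\xi_{i-1}$ and of formulae whose values at $v$ are constant. So this function is either constant, or the disjunction, or the conjunction, of the values of $\xi_{i-1}$ in the children of $v$. In particular it is monotone.

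Let $\kappa(\gamma)$ be the value of $\xi_{|\gamma|}$ in $K(\gamma)$, and suppose that $\xi$ distinguishes all $D$ pairs. The points above the comb have one child each. Hence the value of $\xi$ in $G(\beta x)$ is either independent of $x$ or equal to $\kappa(\beta x)$. The first case is excluded, so monotonicity gives
$$\kappa(\beta x)=x\qquad\text{for all }\beta\in B,\ x\in\{0,1\}.\tag{2}$$

Let $2\le i\le m+1$. By (2), $\kappa$ is not constant on strings of length $i$. So there is $\circ_i\in\{\vee,\wedge\}$ with
$$\kappa(\gamma x)=\kappa(\gamma)\circ_i\pi_i(x)\qquad\text{for all }\gamma\in\{0,1\}^{i-1},\ x\in\{0,1\},$$
where $\pi_i(x)$ is the value of $\xi_{i-1}$ in the top tooth. By (2), $\kappa(0^{i-1})=0$ and $\kappa(0^{i-1}1)=1$. Therefore $\circ_i=\vee$.

Now $\kappa(1)=1$ propagates to $\kappa(10^m)=1$. This contradicts (2) for $\beta=10^{m-1}$ and $x=0$, and proves the claim.

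Since $D\le2(D-1)$, it follows that a node $\xi$ with any number $n$ of active descendants distinguishes at most $(D-1)n$ candidate pairs. Summing over all $\xi$ gives a total of at most $(D-1)n_\ell$. So one of the $D$ pairs is distinguished by at most $(1-1/D)n_\ell$ nodes. Choosing this pair gives (1). ∎

## 4 Shortest Separators: Exponential Size

In this section the input consists of $\varphi,\varphi'\in\mu\mathsf{ML}$ and a number $s$ in binary.

**Theorem 1.** *Fix $0<\varepsilon<1$.*

1. *Deciding whether $\operatorname{opt}\le s$ is ExpSpace-complete.*
2. *Distinguishing $\operatorname{opt}\le s$ from $\operatorname{opt}>2^{s^{1-\varepsilon}}$ is ExpSpace-hard.*
3. *Distinguishing $\operatorname{opt}\le s$ from $\operatorname{opt}>2^{s^{1+\varepsilon}}$ is in ExpTime.*

*The lower bounds hold for separable formulae with one action and four propositions.*

### 4.1 Upper bounds

The upper bounds follow from the next proposition, which is proved in Appendix B by standard methods.

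**Proposition 1.**

1. *Whether a given $\psi\in\mathsf{ML}$ separates $\varphi,\varphi'$ is decidable in space $2^{\mathrm{poly}(k)}+\mathrm{poly}(k+|\psi|)$.*
2. *In exponential time one can decide separability and compute the least modal depth $d$ of a separator. Moreover, $d<\operatorname{opt}\le2^{c_0k(d+1)}$ for a constant $c_0$.*

For Theorem 1(1) we try all formulae of size at most $s$, reusing space.

For Theorem 1(3), suppose first that $s^\varepsilon\ge c_0k$. We accept iff there is a separator of modal depth below $s$. This is the case when $\operatorname{opt}\le s$, and it implies $\operatorname{opt}\le2^{c_0ks}\le2^{s^{1+\varepsilon}}$. If $s^\varepsilon<c_0k$, then $s$ is polynomial in $k$. There are exponentially many candidates, and each is checked by two satisfiability tests for $\mu\mathsf{ML}$, which take exponential time [6].

### 4.2 Lower bounds

For literals $\lambda_1,\dots,\lambda_n$ and depths $d_1\le\dots\le d_n$, the *path clause*
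$$\Box^{d_1}\big(\lambda_1\vee\Box^{d_2-d_1}(\lambda_2\vee\dots\vee\Box^{d_n-d_{n-1}}\lambda_n)\big)$$
says that on every path of length $d_n$ from the root, some $\lambda_i$ holds at depth $d_i$. Its size is $O(n+d_n)$.

*Proof of the lower bounds in Theorem 1.* Fix a language $A$ in ExpSpace. Its complement is accepted in alternating exponential time [5]. Let the machine first make all its choices and then compute deterministically. The Cook–Levin encoding, in its succinct form [18], assigns to each input $u$ a quantified Boolean formula
$$\Phi=\forall y_1\exists y_2\cdots\exists y_v\ (C_1\wedge\dots\wedge C_m)$$
which is false iff $u\in A$. Dummy variables make the quantifiers alternate. The numbers $v,m\le2^{\mathrm{poly}(|u|)}$ are computable in polynomial time. Each clause $C_j$ has three literals and is computable from $u$ and $j$ in polynomial time. By repeating clauses we may assume $m\ge2^{|u|}$.

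We use Ladner's encoding [14], in which $y_i$ is the value of $\mathsf p$ at depth $i$. Let $\alpha_i$ be $\Diamond\mathsf p\wedge\Diamond\neg\mathsf p$ if $y_{i+1}$ is universal, and $\Diamond\top$ otherwise. Let $\theta_j$ be the conjunction of $\bigwedge_{i<v}\Box^i\alpha_i$ and the path clause for $C_j$.

Then $\bigwedge_j\theta_j$ is satisfiable iff $\Phi$ is true. Indeed, the tree of a winning strategy for the existential player is a model. Conversely, she wins by walking down any model.

Let $L_j$ be the class of trees satisfying $\theta_j$. These classes form a family with a specification computable in polynomial time. Its registers hold $j$, the depth (counted up to $v+1$), and a flag recording whether $C_j$ is already satisfied on the current path.

Apply Lemma 2 with a parameter $R$, and then Lemma 1. We obtain separable $\varphi,\varphi'$ with the following properties.

- If $u\in A$, the $\theta_j$ form a refutation of size $O(mv^2)$. Hence $\operatorname{opt}\le RZ$, where $Z=c_1m^2(m+v^2)$ for an integer constant $c_1\geq 4$.
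- If $u\notin A$, one tree belongs to all $L_j$. Then every formula is fooled, and $\operatorname{opt}>2^R$.

Take an integer $c\ge1/\varepsilon$, and put $R=Z^c$ and $s=Z^{c+1}$. Both numbers have polynomially many bits. Since $R\ge s^{1-\varepsilon}$ and $2^R\ge R^2\ge s$, both lower bounds follow. ∎

This determines when separators can be found in time that adapts to the optimum.

**Corollary 1.** *Assume at least one action and four propositions. The following are equivalent:*

1. *ExpTime = ExpSpace;*
2. *for separable inputs, a shortest separator is computable in time $2^{\mathrm{poly}(k+\log\operatorname{opt})}$;*
3. *for separable inputs, some separator is computable in such time.*

*Proof.* Assume (1). Given $s$ and $i$ in binary, exponential space suffices to test $\operatorname{opt}\le s$ and, if so, to find the $i$-th symbol of the lexicographically first shortest separator. So exponential time suffices too. We double $s$ until $\operatorname{opt}\le s$ and then print the symbols one by one. This gives (2), which implies (3).

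Assume (3), and run the algorithm on the formulae of the above reduction. Allow it the time it would need if $\operatorname{opt}\le s$. This time is $2^{\mathrm{poly}(|u|)}$, which is below $2^R$ for all sufficiently long $u$. If $u\in A$, the algorithm halts. Otherwise it has no time to print a separator. Thus $A$ is in ExpTime. ∎

## 5 Shortest Separators: Doubly Exponential Size

Both results of this section use a counter with exponentially many bits, of which a specification checks only one. Such counters are a known device in lower bounds for uniform interpolants [15].

Fix a number $h$. Cut every infinite path from the root into *blocks* of $h$ consecutive points, numbered from $0$. The values of $\mathsf p$ in a block spell a number below $2^h$, least significant bit first. For $0\le i<h$ consider the following condition on paths.

- $\mathrm{Cnt}_i$: "Bit $i$ of block $0$ is zero. Bit $i$ changes from a block to the next one iff all lower bits of the former are ones."

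Together these conditions say that block $y$ spells $y\bmod2^h$. We need two observations.

First, $\mathrm{Cnt}_i$ is checked by a deterministic automaton that stores $i$, the position within the block, and a few flags. These are $O(\log h)$ bits.

Second, each step of $\mathrm{Cnt}_i$ relates $O(h)$ truth values. So its restriction to the first $2^h$ blocks is a conjunction of path clauses of total size $2^{O(h)}$.

### 5.1 Modal depth

**Theorem 2.** *There are $\varphi_n,\varphi'_n\in\mu\mathsf{ML}$ ($n\ge1$) of size polynomial in $n$, with one action and four propositions, such that:*

1. *$\operatorname{opt}(\varphi_n,\varphi'_n)\le2^{O(2^n)}$;*
2. *every separator of modal depth less than $2^{2^n}$ has size greater than $2^{2^{n^2}}$.*

*In particular, for large $n$ all shortest separators have modal depth at least $2^{2^n}$.*

By [11], these formulae also have separators of modal depth $2^{\mathrm{poly}(n)}$. No more than doubly exponential depth can ever be needed, since $\operatorname{opt}$ is at most doubly exponential when it is finite.

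*Proof.* Let $h=2^n$. We define a family of $h+1$ classes of trees without leaves. For $i<h$, the class $L_{i+1}$ requires $\mathrm{Cnt}_i$ on all paths. The class $L_{h+1}$ requires that no block on any path consists of ones only.

For $i<h$, let $\theta_{i+1}$ express $\mathrm{Cnt}_i$ on the first $2^h$ blocks. Let $\theta_{h+1}$ be the conjunction of $\Diamond^{h2^h}\top$ and the path clause "block $2^h-1$ contains a zero". This is a refutation of size $2^{O(h)}$.

Let $T$ be the infinite word in which block $y$ spells $y\bmod2^h$. Let $T'$ be obtained from $T$ by making $\mathsf p$ false from block $2^h-1$ on. Then $T\in L_1\cap\dots\cap L_h$ and $T'\in L_{h+1}$. The two words agree at all depths below $h(2^h-1)$, which is at least $2^h$. So the family fools every formula of modal depth less than $2^h$.

It remains to apply Lemma 2 with $R=2^{n^2}$, and then Lemma 1. ∎

### 5.2 Approximation

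**Theorem 3.** *Fix an integer $c\ge1$. Given separable $\varphi,\varphi'\in\mu\mathsf{ML}$ with two actions and four propositions, and a number $t$ in binary, it is N2ExpTime-hard to distinguish $\operatorname{opt}\le2^t$ from $\operatorname{opt}>2^{t^c}$.*

Suppose that an algorithm constructs separators of size at most $2^{(\log\operatorname{opt})^c}$ in doubly exponential time. Comparing the size of its output with $2^{t^c}$ solves the above problem. So such an algorithm exists only if 2ExpTime = N2ExpTime.

*Proof.* We use the standard reduction from nondeterministic machines to tilings [7]. For every language $A$ in N2ExpTime there is a finite set $\Theta$ of tiles, with horizontal and vertical constraints, that has the following property. From an input $u$ one computes in polynomial time a word over $\Theta$ and a power of two $g$, written in binary. Then $u\in A$ iff the square of side $H=2^g$ has a tiling whose first row starts with that word. We may assume that $g$ exceeds any fixed constant.

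Put $R=g^{c+1}$, $h=3g+\log R\le4g$, and $\Lambda=h2^h$.

*Paths.* Split a block number below $2^h$ into a *column* (the lowest $g$ bits), a *row* (the next $g$ bits), and a *round* (the remaining bits). There are $HR$ rounds. The first $\lceil\log|\Theta|\rceil$ actions within a block encode a tile, by a fixed surjection. Thus a word in $\{\mathsf a,\mathsf b\}^\Lambda$ encodes one filling of the square for each round.

The values of $\mathsf q$ in the first $g$ points of a block spell its *selected column*. For $0\le i<g$ consider the condition:

- $\mathrm{Sel}_i$: "Bit $i$ of the selected column is the same in a block and in the next one, unless the lowest $2g$ counter bits of the former are all ones."

Both observations about $\mathrm{Cnt}_i$ also apply to $\mathrm{Sel}_i$. A path is *regular* if its first $2^h$ blocks satisfy all $\mathrm{Cnt}_i$ and $\mathrm{Sel}_i$. On such a path each round has a single selected column. A regular path is *spoiled* if the filling of some round violates the initial condition, a horizontal constraint, or a vertical constraint *within the selected column*.

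There is a deterministic automaton with polynomially many bits of memory that reads $\mathsf p$, $\mathsf q$ and the actions, and behaves as follows on regular paths. It *flags* the point at depth $\Lambda$ iff the path is not spoiled, and it flags no other point. The automaton stores:

- the position within the block and a few Boolean values;
- the current tile, the previous tile, and the last tile seen in the selected column of this round;
- the number of blocks since the start of the round, counted up to the length of the initial word.

It detects the end of a row, of a round, and of the last round by testing whether the lowest $g$, $2g$, and $h$ counter bits are ones. It recognizes the selected column by comparing $\mathsf p$ and $\mathsf q$ bit by bit. Its behavior on other paths is irrelevant.

*The family.* There are $h+g+2$ classes. All of them consist of trees in which every point has an $\mathsf a$-child and a $\mathsf b$-child. For each $\mathrm{Cnt}_i$ and each $\mathrm{Sel}_i$, one class requires that condition on all paths. The remaining classes $L^+$ and $L^-$ require that all flagged points satisfy $\mathsf r$ and $\neg\mathsf r$, respectively. Let $\varphi,\varphi'$ be obtained from this family and $R$ by Lemmas 2 and 1.

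*Suppose a tiling exists.* Let $w\in\{\mathsf a,\mathsf b\}^\Lambda$ encode it in every round. For the class of $\mathrm{Cnt}_i$ or $\mathrm{Sel}_i$, take the path clauses that express the condition on the first $2^h$ blocks, with the boxes following the actions of $w$. Let $\theta$ be the conjunction of these $h+g$ formulae.

If $\theta$ holds, then every path labelled $w$ is regular and not spoiled, so its endpoint is flagged. Hence
$$\theta^+=\langle w\rangle\top\wedge(\neg\theta\vee[w]\mathsf r)\qquad\text{and}\qquad\theta^-=\neg\theta\vee[w]\neg\mathsf r$$
hold throughout $L^+$ and $L^-$, respectively. Since $\theta\wedge\theta^+\wedge\theta^-$ is unsatisfiable, we have a refutation of size $2^{O(g)}$. Thus $\operatorname{opt}\le2^{c_2g}$ for an integer constant $c_2$.

*Suppose no tiling exists.* We show that the family fools every $\psi$ with $|\psi|\le2^R$.

Let $X$ be the set of words of length $\Lambda$ spelled by chains of modal operators in $\psi$, where each operator in a chain is the nearest one above the next. A chain of this length is determined by its last operator, so $|X|\le2^R$.

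Choose the selected columns round by round. In each round, the filling encoded by any $w\in X$ violates some constraint. So at least one of the $H$ possible columns spoils $w$. Hence some column spoils at least a fraction $1/H$ of the words in $X$ not spoiled so far, and we choose it. At the end, the number of unspoiled words in $X$ is at most
$$2^R(1-1/H)^{HR}\le(2/e)^R<1.$$

Let $T^-$ be the full binary tree $\{\mathsf a,\mathsf b\}^*$ in which $\mathsf r$ is false everywhere, while $\mathsf p$ and $\mathsf q$ depend only on the depth. They spell the counter and the chosen columns, repeated periodically. Let $T^+$ be obtained by making $\mathsf r$ true in the flagged points. Then $T^+\in L^+$, and $T^-$ belongs to all other classes.

The two trees differ only in points of depth $\Lambda$ whose addresses are not in $X$. The value of a subformula of $\psi$ in the root depends only on points whose addresses are spelled by chains of its modal operators. So $T^+$ and $T^-$ satisfy the same subformulae of $\psi$. By Lemmas 2(3) and 1(2), $\operatorname{opt}>2^R$.

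Finally, put $t=c_2g$. For $g\ge c_2^c$ we have $R\ge t^c$, which completes the reduction. ∎

## 6 Conclusion and Open Problems

We have determined the complexity of the existence of a modal separator of a given size. The least modal depth is computable in exponential time and estimates the optimal size up to one exponential. By Theorem 1, no exponential time method does essentially better unless ExpTime = ExpSpace. Theorems 2 and 3 show that the exponential depth bound of [11], and conditionally its running time, do not extend to near-optimal separators.

Several questions remain. Shortest separators can be computed in doubly exponential space by Proposition 1, and we do not know whether Theorem 3 can be raised to 2ExpSpace-hardness. Our lower bounds rely on hidden propositions and on branching, so they cover neither shortest modal *definitions* nor separators over words. Finally, Lemma 2 counts occurrences of subformulae. With sharing, the separators of Appendix B have only exponential size, and the complexity of minimizing that measure is open.

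## A Eliminating Hidden Propositions

We prove Lemma 1. Let $\mathsf t$ be a fourth proposition and $\mathsf h_1,\mathsf h_2,\dots$ the hidden ones. Define a translation by
$$\mathsf h_i^*=\Diamond\big(\mathsf t\wedge\mathsf{EF}(\mathsf p\wedge\Diamond^i\Box\bot)\big),\qquad(\langle a\rangle\chi)^*=\langle a\rangle(\neg\mathsf t\wedge\chi^*),\qquad([a]\chi)^*=[a](\mathsf t\vee\chi^*).$$
It maps $\neg\mathsf h_i$ to $\neg\mathsf h_i^*$, fixes constants and visible literals, and commutes with $\vee$ and $\wedge$. For $S=(\iota,\eta)$ put
$$\varphi=\neg\mathsf t\wedge\iota^*\wedge\mathsf{AG}(\mathsf t\vee\eta^*).$$
Obtain $\varphi'$ from $S'$ in the same way.

(1) The *core* of a tree satisfying $\varphi$ consists of the points reachable from the root without meeting $\mathsf t$. Interpreting $\mathsf h_i$ as $\mathsf h_i^*$ shows that the core belongs to $L(S)$. For $\psi$ over the visible propositions, the tree satisfies $\psi^*$ iff its core satisfies $\psi$. The same holds for $\varphi'$ and $S'$. So if $\psi$ separates $L(S)$ from $L(S')$, then $\psi^*$ separates $\varphi,\varphi'$. Clearly $|\psi^*|\le3|\psi|$.

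(2) Let $\psi$ separate $\varphi,\varphi'$, and let $d$ be its modal depth. Take $M\in L(S)$ with a witnessing expansion. Attach to every point $v$ an $\mathsf a$-path of $d+1$ new points. Color them $\{\mathsf t\}$, except for the last one, which gets $\{\mathsf t,\mathsf p\}$. For every $\mathsf h_i$ true in $v$, attach to this last point an $\mathsf a$-path of $i$ further points of color $\{\mathsf t\}$. Now $\mathsf h_i^*$ holds in $v$ iff $\mathsf h_i$ did. So the resulting tree satisfies $\varphi$, and hence $\psi$.

Let $I$ be the infinite $\mathsf a$-path of color $\{\mathsf t\}$. Let $M^\infty$ be $M$ with a copy of $I$ attached to every point by an $\mathsf a$-edge. The tree just constructed agrees with $M^\infty$ up to depth $d$, so $M^\infty\models\psi$. Symmetrically, $M^\infty\not\models\psi$ for $M\in L(S')$.

Define $\psi^\circ$ recursively:

- $\mathsf t^\circ=\bot$ and $(\neg\mathsf t)^\circ=\top$;
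- $(\Diamond\chi)^\circ$ is $\top$ if $I\models\chi$, and $\Diamond\chi^\circ$ otherwise;
- $(\Box\chi)^\circ$ is $\bot$ if $I\not\models\chi$, and $\Box\chi^\circ$ otherwise;
- the translation commutes with all other constructs.

By induction, $M\models\psi^\circ$ iff $M^\infty\models\psi$. Thus $\psi^\circ$ separates $L(S)$ from $L(S')$, and neither size nor modal depth has increased. ∎

## B Upper Bounds

We prove Proposition 1. The *type* of a tree consists of its root color and of those subformulae $\chi$ of $\varphi$ or $\varphi'$ for which the verifier wins the evaluation game from the position (root, $\chi$).

There are $2^{O(k)}$ candidates for types. Whether a candidate is the type of some tree is a nonemptiness question for an alternating parity tree automaton of size $O(k)$. This is decidable in exponential time [6, 22]. So we can list the realized types in exponential time, and from now on we consider only these.

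Fix a type $\tau$ and an action $a$. The *$a$-demands* of $\tau$ are the following conditions on types:

- "contains $\chi$", for each $\langle a\rangle\chi\in\tau$;
- "omits $\chi$", for each subformula $[a]\chi\notin\tau$.

A type is *$a$-admissible* for $\tau$ if it contains $\chi$ for each $[a]\chi\in\tau$, and omits $\chi$ for each subformula $\langle a\rangle\chi\notin\tau$.

A play stays in the root until it meets a modal operator. Hence the type of a tree is determined by its root color and by those of its members that start with a modal operator. This gives:

> (∗) A tree has type $\tau$ iff its root has the color of $\tau$ and, for every action $a$, all $a$-children have $a$-admissible types and each $a$-demand is met by some $a$-child.

**Checking a separator.** We combine (∗) with Ladner's algorithm [14]. The procedure $\mathrm{Sat}(\tau,\Gamma)$ decides whether some tree of type $\tau$ satisfies the set $\Gamma$ of modal formulae. It accepts if $\Gamma$ is empty.

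Otherwise it runs through all sets $\Delta$ of outermost modal subformulae of $\Gamma$ whose truth, together with the color of $\tau$, makes $\Gamma$ true. With $\Gamma_a=\{\xi\mid[a]\xi\in\Delta\}$, it accepts if for some such $\Delta$ and every action $a$:

- each $a$-demand of $\tau$ is met by an $a$-admissible $\sigma$ with $\mathrm{Sat}(\sigma,\Gamma_a)$;
- for each $\langle a\rangle\xi\in\Delta$ there is an $a$-admissible $\sigma$ with $\mathrm{Sat}(\sigma,\Gamma_a\cup\{\xi\})$.

Correctness follows from (∗) by induction on modal depth.

A formula $\psi$ is a separator iff $\mathrm{Sat}(\tau,\{\neg\psi\})$ fails for all $\tau\ni\varphi$ and $\mathrm{Sat}(\tau,\{\psi\})$ fails for all $\tau\ni\varphi'$. The recursion has depth $O(|\psi|)$. Apart from the shared list of types, each call uses space polynomial in $k+|\psi|$. This proves part (1).

**Least modal depth.** We follow the usual extraction of interpolants from type elimination, see [3]. Let $E_d$ be the set of pairs of types realized by $d$-bisimilar trees. Then $E_0$ consists of the pairs with equal colors.

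A pair $(\tau,\tau')$ belongs to $E_{d+1}$ iff the colors agree and every demand of $\tau$ or $\tau'$ is *served*. An $a$-demand is served if there is $(\sigma,\sigma')\in E_d$ such that $\sigma$ is $a$-admissible for $\tau$, $\sigma'$ is $a$-admissible for $\tau'$, and the type on the side of the demand meets it. Necessity follows from (∗) and the back-and-forth conditions. For sufficiency, take a pair of $d$-bisimilar trees for each demand, attach them below two new roots, and apply (∗).

The sequence $E_0\supseteq E_1\supseteq\cdots$ therefore stabilizes within $2^{O(k)}$ steps, and it is computable in exponential time.

For $(\tau,\tau')\notin E_d$ we construct a formula $\chi_d(\tau,\tau')$ of modal depth at most $d$ that separates the trees of type $\tau$ from those of type $\tau'$. If the colors differ, it is a literal. Otherwise $d>0$ and some $a$-demand is not served by $E_{d-1}$. We put
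$$\chi_d(\tau,\tau')=O\bigvee_\sigma\bigwedge_{\sigma'}\chi_{d-1}(\sigma,\sigma').$$
Here $\sigma$ and $\sigma'$ range over the $a$-admissible types for $\tau$ and $\tau'$, restricted on the side of the demand to those that meet it. The operator $O$ is $\langle a\rangle$ if the demand belongs to $\tau$, and $[a]$ if it belongs to $\tau'$. Correctness again follows from (∗).

If $E_d$ contains a pair $(\tau,\tau')$ with $\varphi\in\tau$ and $\varphi'\in\tau'$, then there is no separator of modal depth at most $d$. Otherwise
$$\bigvee_{\tau\ni\varphi}\ \bigwedge_{\tau'\ni\varphi'}\chi_d(\tau,\tau')$$
is such a separator, and its size is $2^{O(k(d+1))}$. Thus separability and the least modal depth $d$ can be read off from the sequence $(E_d)$, and $\operatorname{opt}\le2^{c_0k(d+1)}$. Finally, $d<\operatorname{opt}$ because the size of a formula exceeds its modal depth. This proves part (2). ∎
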